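# Optimal Regret with Rare Refits of a Hidden Linear Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization with a hidden linear transform, the core problem behind the $\sqrt T$-regret adaptive controller of Cassel, Cohen and Koren. Their algorithm for this problem refits its model $O(d\log T)$ times in dimension $d$. We determine how far this can be reduced. Against the best fixed action, $O(\log\log T)$ refits suffice. If the benchmark may change its action once, then any learner with at most $d/4$ refits has regret $\Omega((T/d)^{4/7})$, even if it watches every output to decide when to refit. The exponent $4/7$ is tight: an efficient algorithm attains it with $O(\log^2T)$ refits in every dimension. This count is also tight, since with $o(\log^2T)$ refits the best exponent is $2/3$.

## 1 Introduction

We study how often a learner facing adversarial convex costs must re-estimate an unknown linear system. In round $t$ the learner chooses $a_t\in\mathbb R^d$, pays $\ell_t(Q_\star a_t)$, and sees the function $\ell_t$ together with the output
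$$y_t=Q_\star a_t+w_t,$$
where $Q_\star$ is unknown and $w_t$ is noise. Cassel, Cohen and Koren [4, Section 4] derived this problem from linear control with $A_\star=0$ and used it to present their main ideas.

Two points of the trade-off between regret and re-estimation are known. Explore-then-commit, as in [14], fits one model and has regret $T^{2/3}$. The optimistic algorithm of [4] has regret $\sqrt T$ and fits $O(d\log T)$ models. Both react to the costs in every round, but use the outputs only when they refit. It is natural to ask whether the better rate requires a number of refits that grows with the dimension.

We show that the answer depends on whether the benchmark may switch actions once. The table gives the infimum of the exponents $\beta$ for which regret $\mathrm{poly}(\text{dimensions},\log T)\cdot T^\beta$ is achievable. In the first two rows the budget depends only on $T$.

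| Number of refits | Fixed action | One switch |
|---|---|---|
| at least $\log\log T$, but $o(\log^2T)$ | $1/2$ | $2/3$ |
| at least $C\log^2T$, but $T^{o(1)}$ | $1/2$ | $4/7$ |
| $Cd\log T$ | $1/2$ | $1/2$ |

The last row is essentially due to [4], and the other two are new. For the benchmark of [4], the number of refits can be reduced exponentially in $T$ and made independent of $d$. With one switch, their count is optimal for $\sqrt T$ regret up to a factor of $\log(d\log T)$. We do not optimize the polynomial factors, and we do not treat systems with $A_\star\ne0$.

**Techniques.** Against a benchmark that rarely switches, a learner can earn negative regret and spend it later. Both lower bounds have to control these earnings. The $T^{4/7}$ bound forces refits on instances where nothing can be earned. The $\log^2T$ bound ends each profitable period at a time when the expected earnings per refit are small.

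The matching algorithm restarts a fixed-action learner at random thresholds. A constant fraction of its alarms earn negative regret, which lets the thresholds grow geometrically. The analysis borrows the noise-shifting argument of Follow the Perturbed Leader [8]. Paying for restarts with negative regret is familiar from bandit convex optimization [3].

Our fixed-action learner minimizes *upper* confidence bounds on the costs. It uses the optimistic experts of [4, 5] only to collect data, much as [11] builds an experimental design from a rarely switching algorithm. These experts are mixed by a form of inverse gap weighting [2, 13].

**Related work.** Stochastic multi-armed bandits need $\Theta(\log\log T)$ batches [9, 6], and we use the time grid from that literature. Similar counts hold for linear bandits with i.i.d. contexts [11]; see [17] for rare parameter updates when contexts may be used between updates. These results rely on stationarity, which adversarial costs lack.

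The closest lower bound is that of Ruan, Yang and Zhou [11]. They show that linear bandits with adversarial contexts need $\Omega(d\log T/\log(d\log T))$ policy switches for $\sqrt T$-type regret, nearly matching determinant doubling [1, 16]. Their benchmark chooses the best action in every round, so regret is never negative. Theorem 3 below reaches the same threshold against a benchmark that switches only once. Limits on action changes [12] and batched cost feedback [10] are different restrictions, since our learner reacts freely to the costs.

## 2 Preliminaries

### 2.1 Problem setup

Actions lie in the unit ball $\mathcal B\subset\mathbb R^d$, and $T\ge4$ is known. We assume the following.

- **Costs.** The $\ell_t:\mathbb R^{d_y}\to\mathbb R$ are convex, $2$-Lipschitz and fixed in advance. Without loss of generality $\ell_t(0)=0$.
- **Transform.** $\|Q_\star\|\le2$.
- **Noise.** The $w_t$ are i.i.d. $\mathcal N(0,I)$, as in the control model of [4].

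Write $f_t(a)=\ell_t(Q_\star a)$, so that $|f_t|\le4$ on $\mathcal B$. Following [7], define
$$\mathrm{regret}^S_T=\mathbb E\sum_{t=1}^Tf_t(a_t)-\min_{u_1,\dots,u_T}\sum_{t=1}^Tf_t(u_t),$$
where the minimum is over sequences in $\mathcal B$ with at most $S$ changes. The notation $\tilde O$ hides factors polynomial in $d$, $d_y$ and $\log T$.

### 2.2 Refits

**Definition 1.** A learner has a random seed. At the end of any round it may declare a *refit*, based on everything seen so far. Its action $a_t$ must be a function of the seed, the costs $\ell_1,\dots,\ell_{t-1}$, and the outputs up to its latest refit. It has *budget* $N$ if it makes at most $N$ refits in expectation on every instance.

Our algorithms respect their budgets with probability one. For fixed costs, the learner's *plan* at time $t$ is the sequence of actions it would take if it never refitted again. The plan is determined by the history at time $t$. Histories always include the seed.

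### 2.3 Standard tools

Consider Online Gradient Descent (OGD) on a set of diameter $D$, with $G$-Lipschitz convex losses and constant step $D/(G\sqrt n)$. Its regret is at most $DG\sqrt n$ on *every interval* of length at most $n$, because the usual bound [18] holds from any starting point.

Suppose two instances have the same costs up to a stopping time $\sigma$, and their transforms differ by $\Delta$ in one entry of column $i$. By the chain rule and Pinsker's inequality, the laws of the histories at time $\sigma$ satisfy
$$\mathrm{TV}\le\frac{\Delta}{2}\Big(\mathbb E\sum_{t\le\sigma}a_{t,i}^2\Big)^{1/2},\tag{1}$$
with the expectation taken under either instance.

The next bound is proved in Appendix C. A round whose output is ignored counts as $a_t=0$.

**Lemma 2.** Let $a_1,\dots,a_n\in\mathcal B$ be independent of each other and of the noise. Put $V=I+\sum_t a_ta_t^\top$, $\bar V=\mathbb EV$ and $\hat Q=\sum_t y_ta_t^\top V^{-1}$. For an explicit $\alpha=\tilde O(1)$, with probability at least $1-T^{-5}$,
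$$\|(\hat Q-Q_\star)a\|\le\alpha\|a\|_{\bar V^{-1}}\qquad\text{for all }a.$$

## 3 Main Results

### 3.1 Lower bounds

**Theorem 3.** Let $k\ge1$ be an integer and suppose $L=\lfloor T/(dk)\rfloor\ge\max\{d^2,5^{12k+2}\}$. For every learner with budget $dk/4$ there is an instance with $d_y=d+1$ on which
$$\mathrm{regret}^1_T>\frac1{400}\,L^{\frac12+\frac1{12k+2}}.$$

For $k=1$ the exponent is $4/7$. Larger $k$ shows that regret $g\sqrt T$, with $g\ge2$, requires $\Omega(d\log T/\log(gd\log T))$ refits once $T$ exceeds a fixed power of $gd\log T$.

**Theorem 4.** Let $1\le N\le d/12$ and $T\ge5d^4$. If a learner with budget $N$ has $\mathrm{regret}_T^1\le R$ on all instances with $d_y=d+1$, where $R\ge1$, then
$$R>\Big(\frac{T}{5d^2}\Big)^{2/3}\exp\Big(-\frac{6N}{\ln(d/(6N))}\Big).$$

### 3.2 Matching algorithms

**Theorem 5.** For $1\le N\le T$, a polynomial-time learner with at most $N$ refits, at times fixed in advance, has
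$$\mathrm{regret}^0_T=\tilde O\big(N\,T^{1/(2-2^{-N})}\big).$$
In particular, $N=\lceil\log_2\log_2T\rceil$ gives $\tilde O(\sqrt T)$.

**Theorem 6.** For $S\ge1$, a polynomial-time learner with at most $CS\log^2T$ refits has $\mathrm{regret}^S_T=\tilde O(S\,T^{4/7})$. Here $C$ is an absolute constant.

These theorems give the table. The fixed-action column follows from Theorem 5 and the usual $\Omega(\sqrt T)$ lower bound. The one-switch column is obtained as follows.

- *First row.* Theorem 4 with $d=\lceil T^\nu\rceil$ gives regret $T^{2/3-4\nu/3-o(1)}$ for arbitrarily small $\nu>0$. For the upper bound, play random basis vectors for $T^{2/3}$ rounds, refit once, and run OGD on the estimated costs.
- *Second row.* Use Theorem 3 with $k=1$ and $d=\lceil4N\rceil$, together with Theorem 6.
- *Third row.* In Algorithm 2 of [4], replace multiplicative weights by constant-step OGD on the simplex. Their analysis then applies after splitting one epoch at the benchmark's switch.

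### 3.3 Key idea: the exponent 4/7

Ignore dimension factors. A learner with regret $R$ can afford $R$ trials of an expensive action, so it knows that action's effect to accuracy $R^{-1/2}$. Now suppose the action becomes apparently competitive. It may still be worse than the current action by $R^{-1/2}$, so a plan can safely try it only $R^{3/2}$ times. It may also be better by $R/T$, and detecting this takes $(T/R)^2$ trials.

When $R<T^{4/7}$ these requirements conflict. The learner must refit either to stop testing a bad action or to keep testing a neutral one. It earns nothing in either case.

When $R\ge T^{4/7}$, one exploration plan can detect every relevant advantage. Refits are then needed only to collect gains, and these gains can pay for reacting more slowly in the future.

## 4 Analysis

This section proves both lower bounds and the restart lemma behind Theorem 6. The algorithms are completed in Appendices A and B.

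### 4.1 The hard instances

We use transforms $Q_\star a=(a,\theta^\top a)$. A *stage* on coordinate $i$ is a block of rounds with cost
$$\ell(z,v)=\mathrm{dist}(z,Je_i)+v-m^\top z,$$
where $J\subseteq[-1,1]$ is an interval containing $0$ and $m\in\mathbb R^d$. Costs after the last stage are zero. The norms of $\theta$, $m$ and $\theta-m$ will be at most $1/2$, so the assumptions of Section 2.1 hold.

Let $x_te_i$ be the projection of $a_t$ onto $Je_i$, and let $D_t=\|a_t-x_te_i\|\le1$. Then
$$f_t(a_t)\ge\tfrac12D_t+(\theta_i-m_i)x_t,\qquad a_{t,i}^2\le2x_t^2+2D_t,\qquad a_{t,j}^2\le D_t\quad(j\ne i).\tag{2}$$

### 4.2 Proof of Theorem 3

Put $\rho=L^{1/(12k+2)}\ge5$ and $R=\rho\sqrt L/400$. Suppose the regret is at most $R$ on every instance. Define $r_l=\rho^{3(l-k)}$ for $0\le l\le k$, and for $l\ge1$ let
$$\Delta_l=\frac1{10r_{l-1}\sqrt L},\qquad\eta_l=\frac{\rho}{5r_l\sqrt L},\qquad Z_l=\frac{r_lL}{4\rho^2}.$$
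Direct substitution gives
$$Lr_0^2=400R,\qquad\Delta_lZ_l=10R,\qquad\eta_lr_lL=80R,\qquad\sum_{l'>l}\Delta_{l'}\le\eta_l/2.\tag{3}$$

For $b\in\{0,1\}^{d\times k}$, set $\theta_i=\sum_lb_{i,l}\Delta_l$. Instance $b$ has stages $(i,l)$ in lexicographic order, each of length $L$. Stage $(i,l)$ uses coordinate $i$ and the interval $J=[0,r_l]$. Its vector $m$ is the sum of $b_{i',l'}\Delta_{l'}e_{i'}$ over the earlier stages. The norm conditions hold because $\eta_l\le\Delta_1\le L^{-1/4}/10$ and $L\ge d^2$.

On these instances both terms of the lower bound on $f_t(a_t)$ in (2) are nonnegative. Comparing with the action $0$ gives
$$\mathbb E\sum_tD_t\le2R.\tag{4}$$

Fix a stage $(i,l)$ and all bits except $b_{i,l}$. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to its two values. Let $\mathbb P_-$ be obtained from $\mathbb P_0$ by lowering $\theta_i$ by $\eta_l$, keeping the costs through this stage, and making all later costs zero. The three instances have the same costs through the stage.

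Let $H$ be the event that $\sum x_t\ge Z_l$, where the sum is over the stage.

*Step 1: $H$ is unlikely under $\mathbb P_1$.* On $H$ the learner's total loss is at least $\Delta_lZ_l=10R$. Its loss is always nonnegative, so $\mathbb P_1(H)\le0.1$.

*Step 2: $H$ is likely under $\mathbb P_-$.* By (3), in this stage $\theta_i-m_i=-g$ for some $g\ge\eta_l/2$. By (2), the learner's loss in earlier stages is at least
$$-\eta_lL\sum_{1\le l'<l}r_{l'}\ge-\frac{80R}{\rho^3-1}\ge-R.$$
Compare with the benchmark that switches from $0$ to $r_le_i$ when the stage begins. This gives
$$\mathbb E_-\Big[g\Big(r_lL-\sum x_t\Big)\Big]\le2R.$$
The random variable is nonnegative, and outside $H$ it is at least $(\eta_l/2)(r_lL/2)=20R$. Hence $\mathbb P_-(H)\ge0.9$.

*Step 3: $H$ is likely under $\mathbb P_0$.* Let $\sigma$ be the round just before the running sum of $x_t$ in the stage reaches $Z_l$, or the last round of the stage if it never does. Since $a_{t+1}$ is determined at time $t$, this is a stopping time, and $H$ is determined at $\sigma$. By (2), (3) and (4),
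$$\mathbb E_0\sum_{t\le\sigma}a_{t,i}^2\le4R+2L\sum_{1\le l'<l}r_{l'}^2+2r_lZ_l\le4Lr_{l-1}^2+2r_lZ_l\le\frac{Lr_l^2}{\rho^2}.\tag{5}$$
By (1), the histories at $\sigma$ under $\mathbb P_0$ and $\mathbb P_-$ are within total variation $0.1$. Thus $\mathbb P_0(H)\ge0.8$.

*Step 4: the plan cannot account for the difference.* At the start of the stage, the bound in (5) holds without the term $2r_lZ_l$. So the histories at that time under $\mathbb P_0$ and $\mathbb P_1$ are within total variation $\Delta_lr_{l-1}\sqrt L=0.1$.

Let $H'$ be the event that the plan at that time satisfies the inequality defining $H$. Then $\mathbb P_0(H')\le\mathbb P_1(H')+0.1$. Let $E$ be the event that a refit occurs in the stage. Outside $E$, the events $H$ and $H'$ coincide. Therefore
$$0.7\le\mathbb P_0(H)-\mathbb P_1(H)\le0.1+\mathbb P_0(E)+\mathbb P_1(E).$$

For uniformly random $b$, each stage thus contains a refit with probability at least $0.3$. Some instance has at least $0.3\,dk$ expected refits, which exceeds the budget. ∎

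### 4.3 Proof of Theorem 4

Set
$$\delta=\frac Nd,\qquad\kappa=\ln\frac1{6\delta},\qquad\bar B=\Big(\frac T{5d^2}\Big)^{2/3},\qquad\Delta=\frac{\delta}{\sqrt{2\bar B}},$$
and suppose that $Re^{6N/\kappa}\le\bar B$. Draw independent uniform signs $\chi_i$ and let $\theta_i=\Delta\chi_i$. Since $\bar B\ge d$, we have $\|\theta\|\le1/2$. All expectations below include the signs.

Stage $i$ uses coordinate $i$, $J=[-1,1]$ and $m=0$. We choose deterministic stage lengths $n_i\le T/d$ one at a time. We also maintain numbers $R=B_1\le B_2\le\dots\le\bar B$ such that, summing over the rounds before stage $i$,
$$\mathbb E\sum f_t(a_t)\ge\tfrac12\mathbb E\sum D_t-(B_i-R).\tag{6}$$

*Gains require refits.* Ending the costs before stage $i$ and comparing with $0$ shows that $\mathbb E\sum D_t\le2B_i$. Apply (1) conditionally on the other signs, and then use (2) and Jensen's inequality. The histories before stage $i$, given $\chi_i=1$ and given $\chi_i=-1$, are within total variation $\Delta\sqrt{2B_i}\le\delta$. Hence each action $\bar a_t$ of the plan at that time satisfies $|\mathbb E\chi_i\bar a_{t,i}|\le\delta$.

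Tentatively let the stage last $\bar n=\lceil2B_i/\Delta\rceil$ rounds. Note that $\bar n\le3B_i/\Delta\le T/d$. Let $\phi(n)$ be the probability of a refit in its first $n$ rounds, and put
$$\Psi(n)=\sum_{j=0}^{n-1}\big(\delta+2\phi(j)\big).$$
The learner follows its plan until it refits. So, summing over the first $n$ rounds of the stage,
$$\mathbb E\sum f_t(a_t)\ge\tfrac12\mathbb E\sum D_t-\Delta\Psi(n).\tag{7}$$
The benchmark can switch from $0$ to $-\chi_ie_i$ at the start of the stage and gain $\Delta\bar n$. By (6), (7) and the regret bound, $\Delta(\bar n-\Psi(\bar n))\le B_i$. Thus $\Psi(\bar n)\ge\bar n/2$.

*Choosing where to stop.* Some $n<\bar n$ satisfies
$$2\phi(n)>2\delta+\kappa\Psi(n)/\bar n.\tag{8}$$
Otherwise $\Psi(n+1)\le(1+\kappa/\bar n)\Psi(n)+3\delta$ for every $n<\bar n$, which would give $\Psi(\bar n)<3\delta\bar ne^\kappa=\bar n/2$.

Let $n_i$ be such an $n$, and write $\phi_i=\phi(n_i)$. Shortening the stage to $n_i$ rounds does not change the learner's behavior in those rounds. By (7), the choice $B_{i+1}=B_i+\Delta\Psi(n_i)$ preserves (6). By (8),
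$$\phi_i>\delta,\qquad B_{i+1}\le B_i(1+6\phi_i/\kappa).$$
The budget gives $\phi_1+\dots+\phi_i\le N$. Hence $B_{i+1}\le Re^{6N/\kappa}\le\bar B$, and the construction continues.

After $d$ stages we obtain $N\ge\sum_i\phi_i>d\delta=N$, a contradiction. ∎

### 4.4 Restarting at random thresholds

Let $F(s,t)$ be defined for $0\le s\le t\le T$. In our application it is the best fixed loss on the rounds $(s,t]$. Assume that $F(s,s)=0$, that $|F(s,t)-F(s,t-1)|\le4$, and that
$$Y(r,s,t):=F(r,t)-F(r,s)-F(s,t)\ge0\qquad(r\le s\le t).$$
For a set $\mathcal P$ of cut points, let $F(\mathcal P)$ be the sum of $F$ over the resulting pieces of $(0,T]$. Adding cuts never increases $F(\mathcal P)$.

**Lemma 7.** Let $\hat F$ be a fixed function with $|\hat F-F|\le\varepsilon$, where $\varepsilon\ge4$ is known. Suppose $\hat F(\cdot,t)$ is revealed at time $t$. There is a randomized online rule whose cut set $\mathcal C$ always has size $O(S\log^2T)$ and satisfies
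$$\mathbb EF(\mathcal C)\le F(\mathcal P)+O(\varepsilon S\log T)$$
for every fixed $\mathcal P$ with $|\mathcal P|\le S$.

**Proof.** Define $\hat Y$ from $\hat F$, so that $|\hat Y-Y|\le3\varepsilon$. Let $K=\lceil3\log_2T\rceil+1$ and $M=16SK$. At time $r=0$, and after each cut at a time $r$, start a segment as follows.

1. Set the *stake* to $\beta=16\varepsilon(1+1/M)^m$, where $m$ is the number of alarms so far.
2. For each $s>r$, independently draw $\xi_s\in\{1,\dots,K\}$ with $\mathbb P(\xi_s=k)\propto2^k$.
3. Raise an *alarm* at the first time $t$ at which $\hat Y(r,s,t)\ge\xi_s\beta$ for some $r<s<t$. Record the smallest such $s$.
4. This alarm is *confirmed* at the first time $t'$, if any, at which $\hat Y(r,s,t')\ge(\xi_s+1)\beta$.

Cut at every alarm and every confirmation. A segment may therefore end without an alarm, when an earlier alarm is confirmed.

An alarm requires $\beta\le8T+3\varepsilon$. So there are $O(M\log T)$ alarms and cuts, and every stake is at most $32\varepsilon T$.

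*A confirmed alarm earns half its stake.* The value $Y(r,s,\cdot)$ changes by at most $8\le2\varepsilon$ per round. Hence, for every $k\ge1$,
$$Y(r,s,t)\le k\beta+5\varepsilon\quad\text{up to and including the first }t>s\text{ with }\hat Y(r,s,t)\ge k\beta.\tag{9}$$
In particular, $\hat Y$ reaches $k\beta$ strictly before it reaches $(k+1)\beta$. For a confirmed alarm, the inequality $F(t,t')\le F(s,t')-F(s,t)$ gives
$$Y(r,t,t')\ge Y(r,s,t')-Y(r,s,t)\ge\beta-8\varepsilon\ge\beta/2.\tag{10}$$

*Many alarms are confirmed early.* Condition on the past at the start $r$ of a segment. Let $e$ be the earliest confirmation time after $r$ of an earlier alarm, or $T$ if there is none. Since $\hat F$ is fixed, $e$ is determined by the past. The new thresholds determine times $t$ and $t'$, possibly infinite, and the segment ends in an alarm exactly when $t\le e$. Call the alarm *good* if
$$t'\le e\qquad\text{and}\qquad t'-t\le(e-r)/2.$$

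We claim that for every $x\le T$,
$$\mathbb P(t\le x)\le2\,\mathbb P(t'\le x)+T^{-2}.\tag{11}$$
The probability that some $\xi_s$ equals $1$ is at most $T^{-2}$. Take any other outcome with $t\le x$, and lower $\xi_s$ by one at the recorded index $s$. That index now fires strictly before every other index, and its alarm is confirmed at the old time $t$. This map is injective, because $s$ can be read off from its image, and it halves probabilities. This proves (11).

Let $c=(r+e)/2$. An alarm with $t'\le c$ is good, so (11) gives
$$\mathbb P(t\le c<t')=\mathbb P(t\le c)-\mathbb P(t'\le c)\le\mathbb P(\text{good})+T^{-2}.$$
An alarm with $t'\le e$ that is not good must have $t\le c<t'$. Applying (11) at $x=e$ therefore yields $\mathbb P(\text{alarm})\le4\,\mathbb P(\text{good})+3T^{-2}$.

Let $\beta_*$ be the stake after the last alarm. The stakes of all alarms sum to $M(\beta_*-16\varepsilon)$. Summing over the at most $T$ segments,
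$$\mathbb E\sum_{\text{good}}\beta\ge\frac M4\,\mathbb E[\beta_*-16\varepsilon]-O(\varepsilon).\tag{12}$$

*The benchmark captures few good alarms.* Index the alarms chronologically. If $i<j$ and $j$ is good, then $t_i\le r_j$, and either $t_i'\le r_j$ or $t'_i\ge e_j\ge t_j'$. So $(r_j,t'_j)$ contains none of $r_i,t_i,t_i'$. In the second case we also have $t_j'-t_j\le(t_i'-t_i)/2$.

Say that a point $x$ *captures* a good alarm if $r<x<t'$. At most one alarm has $r<x\le t$. Among the good alarms with $t<x<t'$, the lengths $t'-t$ shrink by at least half each time. Thus $x$ captures at most $\log_2T+2\le K$ good alarms.

Start from $\mathcal P$ and process in order the good alarms that it does not capture. For each one, insert the cuts $r$ and $t'$, and then $t$. The interval $(r,t')$ contains no previously inserted cut, so (10) shows that the value falls by at least $\beta/2$. Inserting the rest of $\mathcal C$ gives
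$$F(\mathcal C\cup\mathcal P)\le F(\mathcal P)-\tfrac12\sum_{\text{good}}\beta+\tfrac12SK\beta_*.$$

Next, start from $\mathcal C$ and insert the points of $\mathcal P$ from right to left. Each insertion lowers the value by some $Y(r,s,t)$, where $r$ starts a segment and $t$ lies in that segment. By (9),
$$F(\mathcal C)\le F(\mathcal C\cup\mathcal P)+S(K+1)\beta_*.$$
Combining the last two displays with (12) and $M=16SK$,
$$\mathbb EF(\mathcal C)-F(\mathcal P)\le2SK\,\mathbb E\beta_*-2SK\,\mathbb E[\beta_*-16\varepsilon]+O(\varepsilon)=O(\varepsilon SK).\qquad∎$$

## A Proof of Theorem 5

We prove a slightly stronger statement, which Appendix B needs. Both the learner and the benchmark may use an *outside option* $\diamond$. Its losses $f_t(\diamond)=h_t\in[-4,4]$ are fixed in advance and revealed after each round. It gives no output, and it counts as the zero vector in norms and design matrices. For a distribution $p$, write $g(p)=\mathbb E_{a\sim p}\,g(a)$.

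### A.1 Exploring without outputs

**Lemma 8.** Let $g_1,\dots,g_n$, with $n\le T$, be convex and $G$-Lipschitz on $\mathcal B$ and satisfy $|g_t|\le G$ on $\mathcal B\cup\{\diamond\}$. For each $\lambda>0$, a deterministic polynomial-time online algorithm produces distributions $p_t$ with the following property. Put $U_t=I+\sum_{r\le t}\mathbb E_{p_r}[aa^\top]$. For all $s<t\le n$ and $u\in\mathcal B\cup\{\diamond\}$,
$$\sum_{r=s+1}^t\big(g_r(p_r)-g_r(u)\big)+\frac{\lambda(t-s)}{\sqrt d}\|u\|_{U_t^{-1}}\le\Lambda(G+\lambda)\sqrt n,$$
where $4\le\Lambda=O(d^{3/2}\log T)$. The same holds without the outside option.

We call this algorithm an *explorer*. It is the construction of [4], run on expected design matrices.

**Proof.** Keep a matrix $W$, initially $I$. After round $t$, if $\det U_t>2\det W$, set $W=U_t$ and start a new epoch. There are at most $E=1+d\log_2(1+n)$ epochs.

For each $i\le d$ and $\chi=\pm1$, an expert runs OGD on $g_r(a)-\lambda\chi(W^{-1/2}a)_i$. One more expert always plays $\diamond$. Run OGD on the simplex over these experts, charging each its own modified loss. Let $p_r$ be the resulting mixture of their actions.

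On any interval within an epoch, the two layers together have regret $O((G+\lambda)\sqrt{dn})$. For $u\in\mathcal B$ and an epoch that meets $(s,t]$, compare with an expert for which
$$\chi(W^{-1/2}u)_i\ge\|u\|_{W^{-1}}/\sqrt d\ge\|u\|_{U_t^{-1}}/\sqrt d.$$
For $u=\diamond$, compare with the extra expert. Summing over epochs bounds the left side of the claim by
$$O\big(E(G+\lambda)\sqrt{dn}\big)+\lambda\sum_{r\le n}\mathbb E_{p_r}\|a\|_{W^{-1}}.$$

In one epoch, the terms $\mathbb E_{p_r}\|a\|_{W^{-1}}^2$ sum to at most $2$. Indeed, the last is at most $1$. The others sum to $\mathrm{tr}(W^{-1}(U-W))\le\det U/\det W-1\le1$, where $U$ is the design matrix before the last round. By Cauchy–Schwarz, the sum in the display is at most $\sqrt{2En}$. ∎

### A.2 The algorithm

Let $R=T^{1/(2-2^{-N})}\ge\sqrt T$ and $K=\lceil\log_2T\rceil$. Use batches $j=0,\dots,N$ of lengths $n_j=\lceil R^{2-2^{-j}}\rceil$, stopping at time $T$. Note that $n_N=T$ and $n_{j+1}\le2R\sqrt{n_j}$.

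In batch $0$, play uniformly random basis vectors. In batch $j\ge1$:

1. Refit. Let $\hat Q$ and $\bar V$ be the matrices of Lemma 2 for batch $j-1$, with the expectation conditional on the start of that batch.
2. Put $\omega_j(a)=2\alpha\|a\|_{\bar V^{-1}}$. Use the losses $g_t(a)=\ell_t(\hat Qa)+\omega_j(a)$ and $g_t(\diamond)=h_t$, with $G=4+4\alpha$.
3. For $k=1,\dots,K$, run an explorer $p^k_t$ with $n=n_j$ and $\lambda_k=2^kR/\sqrt{n_j}$.
4. Let $p^0_t$ mix these explorers by OGD on the simplex, with losses $g_t(p^k_t)$.
5. Draw $a_t$ from the mixture $p_t$ that gives weight $2^{-k-1}$ to $p_t^k$ for each $k\ge1$, and the remaining weight to $p_t^0$.

### A.3 Regret

Conditional on the start of a batch, its distributions $p_t$ are deterministic, so Lemma 2 applies. Its failure events add $O(1)$ to the expected regret. Outside them, $g_t$ satisfies the assumptions of Lemma 8, and
$$f_t\le g_t\le f_t+2\omega_j\qquad\text{in batch }j.\tag{13}$$

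Fix a comparator $u\in\mathcal B\cup\{\diamond\}$ and a batch $j\ge1$. Sums below are over this batch. Let $A=\Lambda(G+1)$. Since $\lambda_k\ge1$, the bound of Lemma 8 for explorer $k$ is at most $A2^kR$. The case $k=1$ shows that
$$\Gamma_j:=\sum g_t(u)-\min_{k\ge1}\sum g_t(p^k_t)+2AR\ge0.$$
After weighting, each explorer contributes at most $AR/2$ to the regret against $u$. The mixture $p^0_t$ has weight at least $1/2$, and its total loss exceeds that of the best explorer by $\tilde O(R)$. Therefore
$$\sum\big(g_t(p_t)-g_t(u)\big)\le\tilde O(R)-\Gamma_j/2.\tag{14}$$

We now show that the negative term pays for the uncertainty about $u$ in the next batch. Suppose batch $j$ is complete, and take the smallest $k\ge1$ with $A2^kR\ge\Gamma_j$. Since $\Gamma_j\le2GT+2AR\le ATR$, we have $k\le K$. Let $U$ be the final design matrix of explorer $k$. Lemma 8 gives
$$\frac{\lambda_kn_j}{\sqrt d}\|u\|_{U^{-1}}\le A2^kR+\Gamma_j\le2A2^kR,$$
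so $\|u\|_{U^{-1}}\le2A\sqrt{d/n_j}$. The expected design matrix of the batch dominates $2^{-k-1}U$, and $2^k\le2+2\Gamma_j/(AR)$. Using $n_{j+1}\le2R\sqrt{n_j}$ and the AM–GM inequality,
$$2n_{j+1}\omega_{j+1}(u)\le\tilde O\Big(\sqrt{R(R+\Gamma_j)}\Big)\le\tilde O(R)+\Gamma_j/2.\tag{15}$$

Batch $0$ costs $O(R)$. Its expected design matrix dominates $(n_0/d)I$, so $2n_1\omega_1(u)=\tilde O(R)$. Sum (13), (14) and (15) over the batches. The terms $\Gamma_j/2$ cancel, except for a final nonpositive one, and the expected regret is $\tilde O(NR)$. ∎

Padding with zero losses shows that the same bound holds if the algorithm is stopped at any fixed earlier time.

## B Proof of Theorem 6

Put $R=T^{4/7}$, $q=T^{-1/7}$, $\lambda=T^{3/14}$ and $\zeta=2\alpha\sqrt{d/R}$.

### B.1 The algorithm

First play random basis vectors for $\lceil R\rceil$ rounds and refit to obtain $\hat Q_0$. This costs $O(R)$. Renumber the remaining rounds from $1$, padding to length $T$ with zero costs.

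Let $g_t(a)=\ell_t(\hat Q_0a)$. We condition on $\hat Q_0$ satisfying Lemma 2, so that $|g_t-f_t|\le\zeta$ on $\mathcal B$. The algorithm has three parts.

*Probes.* Run one explorer $p_t$ on the losses $g_t$, with parameter $\lambda$ and no outside option. It is never restarted. Each round is independently a probe with probability $q$, in which case the learner draws its action from $p_t$.

*Ordinary rounds.* The other rounds go to a copy of the algorithm of Appendix A with $N=2$ and horizon $T$. Its regret is $\tilde O(R)$. The loss $h_t$ of its outside option is $g_t(p_t)+\zeta$, clipped to $[-4,4]$. When the copy chooses $\diamond$, the learner draws from $p_t$. Note that
$$f_t(p_t)\le h_t\le g_t(p_t)+\zeta.$$

*Restarts.* Let $\hat Q_t$ and $\bar V_t$ be the matrices of Lemma 2 for the probes up to time $t$. Then $\bar V_t\succeq qU_t$. Define
$$F(s,t)=\min_{u\in\mathcal B\cup\{\diamond\}}\sum_{r=s+1}^tf_r(u).$$
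Define $\hat F(s,t)$ in the same way, with $f_r(u)$ replaced by $\ell_r(\hat Q_tu)+2\alpha\|u\|_{\bar V_t^{-1}}$ for $u\in\mathcal B$. Computing it takes one convex program. Run the rule of Lemma 7 on $\hat F$. At each cut, declare a refit and start a fresh copy.

The probe outputs affect the actions only through the cuts, and each copy makes at most two refits of its own. So the total number of refits is $O(S\log^2T)$.

### B.2 Accuracy of the estimates

Suppose the conclusion of Lemma 2 holds for every $\hat Q_t$. Then $\hat F\ge F$. Let $u$ attain $F(s,t)$. If $u=\diamond$, then $\hat F(s,t)=F(s,t)$. Otherwise, with sums over $(s,t]$,
$$\sum g_r(u)\le\sum f_r(u)+\zeta T\le\sum h_r+\zeta T\le\sum g_r(p_r)+2\zeta T.$$
Lemma 8 then gives
$$(t-s)\|u\|_{U_t^{-1}}\le\frac{\sqrt d}{\lambda}\Big(\Lambda(G+\lambda)\sqrt T+2\zeta T\Big)=\tilde O(\sqrt T).$$
Consequently,
$$\hat F(s,t)-F(s,t)\le4\alpha(t-s)\|u\|_{\bar V_t^{-1}}=\tilde O\big(\sqrt{T/q}\big)=\tilde O(R).$$
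So Lemma 7 applies with a known $\varepsilon=\tilde O(R)$. It suffices to solve each convex program to additive error $1$.

### B.3 Regret

Fix a best benchmark $u_1,\dots,u_T$, and let $\mathcal P$ be its set of switch times. Apply Lemma 8 on each of its at most $S+1$ pieces. The expected loss in probe rounds is at most
$$q\Big(\sum_tf_t(u_t)+2\zeta T+(S+1)\Lambda(G+\lambda)\sqrt T\Big)=q\sum_tf_t(u_t)+\tilde O(SR).$$

For each interval $(s,t]$, fix a minimizer in the definition of $F(s,t)$. It does not depend on which rounds are probes. By Hoeffding's inequality, with probability at least $1-T^{-2}$, each such minimizer has loss at most $(1-q)F(s,t)+O(\sqrt{T\log T})$ on the ordinary rounds of its interval.

Condition on the probe times, actions and outputs, and on the restart thresholds. These determine the cut set $\mathcal C$. Each copy then faces fixed costs and fresh noise, so Appendix A bounds the expected loss in ordinary rounds by
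$$(1-q)F(\mathcal C)+(|\mathcal C|+1)\,\tilde O(R).$$

The function $\hat F$ does not depend on the thresholds. Averaging over them, Lemma 7 gives
$$\mathbb EF(\mathcal C)\le F(\mathcal P)+\tilde O(SR)\le\sum_tf_t(u_t)+\tilde O(SR).$$
The excluded events have total probability $O(T^{-2})$. Adding the losses in probe rounds and ordinary rounds yields $\mathrm{regret}^S_T=\tilde O(S\,T^{4/7})$. ∎

## C Proof of Lemma 2

We have
$$(\hat Q-Q_\star)V^{1/2}=\Big(\sum_tw_ta_t^\top\Big)V^{-1/2}-Q_\star V^{-1/2}.$$
Given the actions, each entry of the first term is a centered Gaussian with variance at most $1$. So with probability at least $1-T^{-5}/2$, the whole matrix has norm at most $\alpha_0=2+\sqrt{2dd_y\ln(4dd_yT^5)}$.

We use the matrix Chernoff bound [15] in the following form. If independent positive semidefinite $d\times d$ matrices have norms at most $1/\mu$ and their expectations sum to $I$, then their sum dominates $I/2$ with probability at least $1-de^{-\mu/8}$.

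Take $\mu=\lceil8\ln(2dT^5)\rceil$ and $V'=\mu I+\sum_ta_ta_t^\top$. Treat $\mu I$ as $\mu$ copies of $I$, and conjugate every summand by $(\mathbb EV')^{-1/2}$. With probability at least $1-T^{-5}/2$,
$$\mu V\succeq V'\succeq\tfrac12\mathbb EV'\succeq\tfrac12\bar V.$$
The lemma follows with $\alpha=\sqrt{2\mu}\,\alpha_0$. ∎
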